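# Robust Nonconvergence of the Alternating Rectified Gradient Method for $l_1$-Norm-Based Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alternating updates are a standard way to compute low-rank approximations in the $l_1$-norm. For the alternating rectified gradient method $l_1$-ARG$_D$, the available guarantee concerns only the accumulation points of the iterates. In this paper, we ask whether the iterates themselves converge when the data are generic and the initial point is random. We show that they need not, for any rank $r\ge2$. For each $\varepsilon>0$, we construct an open set of specially designed and suitably scaled data matrices. For almost every matrix in this set, the method with exactly solved subproblems fails to converge with probability at least $1-\varepsilon$ over its Gaussian initial point. The estimated subspace jumps forever, in an aperiodic order, between neighborhoods of two distinct limits. The same holds for exact alternating $l_1$ regression. The cause is that the algorithm carries out a bisection that drives it toward a tie in one of its own subproblems.**

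***Index Terms*— Alternating rectified gradient method, block coordinate descent, $l_1$-norm, low-rank matrix approximation, nonconvergence, subspace-wise local minimum.**

## I. Introduction

Low-rank approximation in the $l_1$-norm is used in place of principal component analysis when data contain outliers. The problem is NP-hard [3], but it is convex in each factor when the other is fixed. For this reason, many algorithms update the two factors in turn.

Ke and Kanade [2] minimize over each factor by convex programming. Kim *et al.* [1] proposed a cheaper method, $l_1$-ARG$_D$, which orthonormalizes the fixed factor, computes a proximal direction, and finds the step size by a weighted median. They established its global convergence in the sense of Zangwill [4], which means that accumulation points are subspace-wise local minima. This leaves open whether the method settles on one approximation.

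Attouch *et al.* [5] proved that bounded sequences of proximal alternating minimization converge for semialgebraic costs. However, they require the term coupling the two blocks to be smooth, and the $l_1$ cost does not have this form. Gong *et al.* [6] showed that the true factors are sharp local minima of the $l_1$ cost under incoherence and random corruption. Song *et al.* [7] gave matrices on which the method of [2] returns poor approximations. These two results do not address convergence of alternating iterates.

The closest negative results concern functions designed for the purpose. Powell [8] made coordinate descent cycle in three variables. Bolte and Pauwels [9] interpolated an infinite sequence of level sets to obtain a smooth convex function, and an initial point, for which two-block minimization does not converge. In our problem the cost function is prescribed and only the data can be chosen. Moreover, oscillation between two minimizers of one subproblem requires an exact tie in the limit. One would therefore expect noise in the data, or a random start, to remove it.

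In this paper, we show that this expectation is false for every rank $r\ge 2$. We construct an open set of matrices, on almost all of which $l_1$-ARG$_D$ fails to converge with probability arbitrarily close to one over its own initialization. We assume exact subproblem solutions and exact line-searches, and the matrices are scaled according to the lower bound on the proximal parameter. To our knowledge, this is the first nonconvergence result for alternating $l_1$ factorization, and it is stable under both kinds of perturbation.

The tie is produced by the algorithm rather than placed in the data. One row of the projection matrix moves between two positions according to the sign of a slope $F$. Its position causes other rows and columns to change $F$ by a geometrically decreasing amount, always toward zero. Hence $F$ tends to zero while changing sign infinitely often. This sign-controlled recursion is the one behind the CORDIC algorithm [10].

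This paper is organized as follows. In Section II, we review the algorithms and state the main theorem. In Section III, we construct and analyze an oscillating block. In Section IV, we show that a random start reaches this block and complete the proof.

## II. Preliminaries

For $Y\in\mathbb R^{m\times n}$, $P\in\mathbb R^{m\times r}$, and $X\in\mathbb R^{r\times n}$, let
$$J(P,X)=\|Y-PX\|_1,$$
where the norm is entrywise. A pair $(P,X)$ is a *subspace-wise local minimum* if $J$ cannot be reduced by changing only one factor [1].

We call the rows of $P$ and the columns of $X$ *vectors*, and use $\|\cdot\|$ for the Euclidean norm. For fixed $X$, the function $J$ is a sum of convex functions of the individual rows, which we call their *costs*. The same applies to the columns for fixed $P$.

A $P$-step of $l_1$-ARG$_D$ computes
$$\hat P=\arg\min_{P'}\ J(P',X)+\frac1{2\eta}\|(P'-P)X\|_F^2\tag{1}$$
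and then minimizes $J$ on the line through $P$ and $\hat P$. An $X$-step is symmetric. The parameter $\eta\ge\eta_{\min}>0$ may be chosen by any rule. We solve (1) exactly. This is the case $\beta=1$ of the accuracy condition [1, eq. (50)], and it is an admissible choice for every $\beta$.

As in [1], we set $P_0=0$, draw the entries of $X_0$ independently from $N(0,1)$, and begin with a $P$-step. We write $(P_k,X_k)$ for the pair after $k$ full iterations. Exact alternating minimization (AM) instead minimizes $J$ over the whole factor in each step [2].

Both methods commute with the change of representation $(P,X)\mapsto(PH^{-1},HX)$. We may therefore omit the QR decompositions of [1] and use any convenient representation.

*Definition 1 (Sharp Cost):* A convex function $f$ is $\kappa$-*sharp* at $\bar z$ if $f(z)\ge f(\bar z)+\kappa\|z-\bar z\|$ for all $z$.

By convexity, it suffices to check this inequality near $\bar z$. Adding a function with Lipschitz constant less than $\kappa$ does not move the minimizer. Below, $\kappa$ denotes a positive constant, which we decrease finitely many times.

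*Theorem 1:* Let $r\ge2$, $\varepsilon>0$, and $\eta_{\min}>0$. There are $m$, $n$, and a nonempty open set $\mathcal Y\subset\mathbb R^{m\times n}$ with the following property. For almost every $Y\in\mathcal Y$, with probability at least $1-\varepsilon$ over $X_0$, all updates of AM and of $l_1$-ARG$_D$ with exact subproblem solutions are unique. The two methods generate the same products $G_k=P_kX_k$, and the following hold.

1) The sequence $G_k$ is bounded and has exactly two accumulation points, $G^+$ and $G^-$. Both come from subspace-wise local minima, and their column spaces differ.
2) There are signs $\sigma_t$ such that $\|G_k-G^{\sigma_t}\|_F=O((4/5)^t)$ for $k\in\{2t+3,2t+4\}$. No nine consecutive signs are equal, and the sequence $(\sigma_t)$ is not eventually periodic.

In particular, adding sufficiently small Gaussian noise to any fixed matrix in $\mathcal Y$ leaves a failure probability of at least $1-2\varepsilon$.

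## III. Construction of an Oscillating Block

We define a block $Y^0$ by giving every row $p$ and column $x$ a *base position*, marked by a star, and every pair a sign $s\in\{0,1,-1\}$. The corresponding entry is
$$y=p^*\cdot x^*-Ms.\tag{2}$$
The *residual* of the pair is $p\cdot x-y$.

The constant $M$ is chosen after all base positions, so large that every residual with $s\ne0$ has sign $s$ whenever the vectors are within distance one of their base positions. Such a pair contributes $s\,p\cdot x$ to $J$, up to a constant. A pair with $s=0$ contributes an absolute value.

### A. Active Vectors

We write $(a,b)$ for $ae_1+be_2\in\mathbb R^r$ and identify $\sigma\in\{+,-\}$ with $\pm1$. There are four active rows and four active columns, listed in Table I. Each will be confined to a *track*, an affine subspace through its base position.

**TABLE I. Active vectors**

| Vector | Base position | Directions of the track |
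|---|---|---|
| Pendulum row $w$ | $(0,0)$ | $e_1$ |
| Gate row $p_0$ | $(0,2)$ | $e_1$ |
| Relay rows $p_\sigma$ | $(-\sigma,-1)$ | $v_\sigma=(-7\sigma/8,-1/8)$ |
| Switch columns $x_\sigma$ | $(\sigma,1)$ | $e_1,e_2$ |
| Counter columns $u_\sigma$ | $(0,-9)$ | $e_1$ |

These choices satisfy
$$\begin{gathered}p_0^*+p_+^*+p_-^*=0,\qquad p_{-\sigma}^*-p_\sigma^*=2\sigma e_1,\\ v_\sigma\cdot x_\sigma^*=-1,\qquad v_\sigma\cdot x_{-\sigma}^*=\tfrac34,\qquad v_\sigma\cdot u_\pm^*=\tfrac98.\end{gathered}\tag{3}$$

We set $s=0$ for the six pairs $(p_i,x_\sigma)$, $i\in\{0,+,-\}$, and denote their residuals by $\rho_{i,\sigma}$. We also set $s=0$ for the two pairs $(p_\sigma,u_\sigma)$, with residuals $\nu_\sigma$. All other active pairs have $s=1$.

We need three further kinds of terms, where $R$ is a large absolute constant.

1) *Guides:* for each active vector $z$, the terms $2R|d\cdot(z-z^*)|$, where $d$ runs over an orthonormal basis of the normal space of its track.
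2) *Walls:* $2R|w_1-\frac12|+2R|w_1+\frac12|$, where $w_1=e_1\cdot w$.
3) *Linear terms:* $f_\sigma\cdot x_\sigma+25e_2\cdot p_\sigma-\sigma e_1\cdot u_\sigma$, where $f_\sigma=\frac18p_\sigma^*+\frac12p_{-\sigma}^*$.

We now produce these terms from additional rows and columns.

### B. Frames

Let
$$\mu=(2,2,2,3,3),\qquad \chi=(1,1,1,-1,-1),\qquad \pi=(0,1,-1,1,-1),$$
$$S=\begin{pmatrix}0&1&-1&-1&1\\-1&0&1&-1&1\\1&-1&0&1&-1\\1&1&-1&0&-1\\-1&-1&1&1&0\end{pmatrix}.$$
The matrix $S$ is skew-symmetric with zero column sums, and
$$\chi\cdot\mu=\pi\cdot\mu=0,\qquad S\mu=(0,0,0,-1,1)^T.\tag{4}$$

A *frame* is built from an orthogonal basis $b_1,\dots,b_r$ whose members have a common length of at least $R$. It has $5r$ rows and $5r$ columns, each indexed by $(l,a)$ with $l\le5$ and $a\le r$, at base positions $\mu_lb_a$. The $r$ rows and $r$ columns with the same $l$ form a *pin*. The five rows, or five columns, with the same $a$ form a *bundle* with vector $b_a$.

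Row $(l,a)$ and column $(l',a')$ have sign $S_{ll'}$ if they belong to the same frame, and $\chi_l\chi_{l'}$ if they belong to different frames.

By default, an active vector $z$ has signs $\chi$ against a bundle on the opposite side. By (4), the bundle then contributes only a constant to the cost of $z$. If we instead use the signs $(s,1,-1,1,-1)$, a bundle with vector $b$ contributes $2|b\cdot(z-z^*)|$ for $s=0$ and $2s\,b\cdot z$ for $s=\pm1$.

This produces the guides. Each linear term is the difference of two such contributions with long vectors $b$. A wall uses $b=Re_1$ and $s=0$, with $w^*$ replaced by $\pm e_1/2$ in that one entry (2).

Each term is given its own frames, with two exceptions that are essential.

- The gate and the pendulum share their $r-1$ guide bundles.
- Against the two wall bundles, the gate has the signs that the residuals of the pendulum have between the walls. The two resulting linear terms cancel at the base.

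Finally, we add a *master frame* with basis $Le_1,\dots,Le_r$. Here $L$ exceeds the total length of all other vectors of the block, anywhere within distance one of their base positions. This frame will be used in Section IV-A. We denote the number of columns of $Y^0$ by $n_0$.

### C. Update Rules

We now let $Y^0$ and all vectors vary near their base values, except that $w$ varies near the segment between the walls. We also allow every cost to contain *extra terms* with a small Lipschitz constant. Unless stated otherwise, the extra terms of the gate and the pendulum are one and the same fixed linear function.

Consider a frame row $(l,a)$ displaced by $h$ from its base position. With the base data, (4) shows that the frame columns increase its cost by
$$\sum_{a'}\big(\mu_l|b_{a'}\cdot h|+(S\mu)_l\,b_{a'}\cdot h\big)\ge2\sum_{a'}|b_{a'}\cdot h|\ge 2R\|h\|.\tag{5}$$
The active vectors contribute a Lipschitz constant that does not depend on $R$. The same holds for frame columns, since $S^T=-S$.

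The margin in (5) survives small perturbations. Thus the cost of each frame vector is sharp at the point where its $r$ residuals within its pin vanish. After one $P$-step all these residuals vanish, and the frames never move again.

We let $\theta$ denote the *environment*, consisting of the perturbed block, the frame columns, and the extra linear function. It determines the frame rows. It also determines perturbed tracks and walls, as the sets where the corresponding residuals vanish. We call the wall near $w_1=\sigma/2$ *wall* $\sigma$.

The tracks of the gate and the pendulum are exactly parallel, because they are orthogonal to the same $r-1$ columns. Let $v$ be their direction, with $e_1\cdot v=1$.

Suppose that $w$ is between the walls and that $\rho_{0,+},\rho_{0,-}>0$. Then the gate and the pendulum have the same residual sign in every column not orthogonal to $v$. Hence their costs have *exactly the same slope* along $v$. We denote this slope by $-F$, so that
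$$F=-v\cdot(x_++x_-+u_++u_-)+F_\theta.\tag{6}$$
Here $F_\theta$ depends smoothly on $\theta$ alone and vanishes at the base. Note that $F$ does not change when active rows move.

*Proposition 1:* In a sufficiently small neighborhood of the base, the minimizers of the active costs lie on the tracks and are given as follows.

1) The cost of $p_\sigma$ is $\kappa$-sharp at the point with $\rho_{\sigma,\sigma}=0$, provided that $\rho_{\sigma,-\sigma}\ge0$ and $\nu_\sigma\ge0$ there.
2) The cost of $u_\sigma$ is $\kappa$-sharp at the point with $\nu_\sigma=0$.
3) Let $i^*=\sigma$ if $w$ is at wall $\sigma$, and $i^*=0$ if $w$ is at wall $-\sigma$. The cost of $x_\sigma$ is $\kappa$-sharp at the point with $\rho_{i,\sigma}=0$ for both $i\ne i^*$, provided that $\rho_{i^*,\sigma}\ge0$ there.
4) Suppose that $\sigma F>0$. The unique minimizer for $w$ is wall $\sigma$. The unique minimizer for $p_0$ is the point with $\rho_{0,-\sigma}=0$, provided that $\rho_{0,\sigma}\ge0$ there. Both costs are $\kappa|F|$-sharp.

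*Proof:* Project an active vector onto its perturbed track along the base normal space. For large $R$, the guides make its cost decrease by at least the distance moved. The walls do not interfere, since at the base they are constant in the normal directions. It therefore suffices to work on the tracks.

In 1)–3), we replace $|\rho|$ by $\rho$ for each residual assumed to be nonnegative. This gives a lower bound for the cost that is exact at the claimed point. We show that, at the base, the bound equals a constant plus
$$\sum_i(|\rho_i|+\lambda_i\rho_i),\qquad |\lambda_i|\le\tfrac78,\tag{7}$$
where the $\rho_i$ are the residuals that vanish at that point. These residuals are affine coordinates on the track. Sharpness follows, and it persists under small perturbations and extra terms.

For the relay, the remaining terms have slope $\frac34+\frac98+\frac98-\frac{25}8=-\frac18$ along $v_\sigma$. The four summands come from $x_{-\sigma}$, $u_\sigma$, $u_{-\sigma}$, and the linear term. Since $v_\sigma\cdot x_\sigma^*=-1$, this gives (7).

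For the counter, the remaining slope along $e_1$ is $e_1\cdot(p_{-\sigma}^*+p_0^*+w)-\sigma=w_1$. Its magnitude is at most $\frac12$, while $|e_1\cdot p_\sigma^*|=1$.

For the switch, (3) shows that $\sum_i\rho_{i,\sigma}$ is constant on the track. The linear part $(w+f_\sigma)\cdot x_\sigma$ equals $\sum_i\gamma_i\rho_{i,\sigma}$ plus a constant, where
$$(\gamma_0,\gamma_\sigma,\gamma_{-\sigma})=\begin{cases}(0,-\frac18,\frac34)&\text{at wall }\sigma,\\ (0,\frac38,\frac14)&\text{at wall }-\sigma.\end{cases}$$
Eliminating $\rho_{i^*,\sigma}$ gives (7) with $\lambda_i=\gamma_i-\gamma_{i^*}-1$.

For 4), the pendulum has slope $-F$ between the walls, and the gate has slope $-F$ on the interval where $\rho_{0,\pm}\ge0$. Outside these intervals, the costs grow with slope at least one. Since $\rho_{0,\sigma}$ increases in the direction $\sigma v$, the claim follows. ∎

### D. Recursion for the Slope

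The tracks of the active vectors other than $w$ have total dimension nine. Displace $p_0$, $p_\sigma$, $x_\sigma$, and $u_\sigma$ from the base by $h_0e_1$, $h_\sigma v_\sigma$, $d_\sigma$, and $q_\sigma e_1$, respectively. To first order,
$$\begin{aligned}\rho_{0,\sigma}&=\sigma h_0+p_0^*\cdot d_\sigma,&\rho_{\sigma,\sigma}&=-h_\sigma+p_\sigma^*\cdot d_\sigma,\\ \rho_{-\sigma,\sigma}&=\tfrac34h_{-\sigma}+p_{-\sigma}^*\cdot d_\sigma,&\nu_\sigma&=\tfrac98h_\sigma-\sigma q_\sigma.\end{aligned}\tag{8}$$
Using (3) and (6), we obtain
$$\begin{aligned}\sum_i\rho_{i,\sigma}&=\sigma h_0-h_\sigma+\tfrac34h_{-\sigma},\\ F&=\tfrac12\sum_\sigma(\rho_{+,\sigma}-\rho_{-,\sigma})+\nu_+-\nu_--(h_+-h_-).\end{aligned}\tag{9}$$

If the eight residuals and $F$ vanish, then (9) gives $h_0=h_\pm=0$, and (8) gives $d_\pm=0$ and $q_\pm=0$. By the inverse function theorem, $(\rho,\nu,F)$ is therefore a smooth coordinate system on the product of the tracks, uniformly for $\theta$ near the base.

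Let $\mathcal S(\sigma,g,F)$ be the configuration on the tracks in which $w$ is at wall $\sigma$, $\rho_{\sigma,\sigma}=g$, the other seven residuals vanish, and the slope has the given value. For a small fixed $\bar g>0$, we call it *admissible* if $0<\sigma F\le3g\le3\bar g$.

*Proposition 2:* Let $\theta$ be close enough to the base. Outside a null set of admissible pairs $(g,F)$, which depends only on $\theta$, AM started from $\mathcal S(\sigma,g,F)$ reaches an admissible $\mathcal S(\sigma_t,g_t,F_t)$ after $2t$ iterations, for every $t$. Moreover, $g_t\le(4/5)^tg$, no nine consecutive $\sigma_t$ are equal, and $(\sigma_t)$ is not eventually periodic.

*Proof:* Proposition 1 determines the next four steps, which we call a *round*. They are shown in Table II, where the values follow from (8) and (9) and $\sigma'=\operatorname{sgn}F'$. We assume for now that $F'\ne0$. Residuals not listed are exactly zero, and vectors not listed are already at their unique minimizers.

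**TABLE II. One round, with values to first order**

| Step | Vectors that move | Nonzero residuals afterward | Slope afterward |
|---|---|---|---|
| 1 ($P$) | $p_\sigma$ | $\rho_{\sigma,-\sigma}=\frac34g,\ \nu_\sigma=\frac98g$ | $F$ |
| 2 ($X$) | $x_{-\sigma},u_\sigma$ | $\rho_{0,-\sigma}=\frac34g$ | $F'=F-\frac32\sigma g$ |
| 3 ($P$) | $p_0$ if $\sigma'=\sigma$; $w$ otherwise | $\rho_{0,\sigma'}=\frac34g$ | $F'$ |
| 4 ($X$) | $x_{\sigma'}$ | $\rho_{\sigma',\sigma'}=\frac34g$ | $F'+\frac38\sigma'g$ |

Each move solves a nonsingular linear system. For fixed $\sigma$ and $\sigma'$, the quantities in the table are thus smooth functions of $(g,F)$ near the origin, with derivatives close to those displayed. Nothing moves in the nine coordinates when $g=0$. By the mean value theorem, every error in the table is therefore $o(1)g$. Here $o(1)$ can be made uniformly small by shrinking $\bar g$ and the neighborhood of $\theta$.

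In particular, the provisos of Proposition 1 hold, and the round ends in a configuration of the form $\mathcal S$. With $\psi_t=|F_t|/g_t$, we obtain
$$g_{t+1}=\big(\tfrac34+o(1)\big)g_t,\qquad \psi_{t+1}=\tfrac43\big|\psi_t-\tfrac32\big|+\tfrac12+o(1).\tag{10}$$
This tent map sends $(0,3]$ into itself, so admissibility is preserved.

If $\sigma_{t+1}=\sigma_t$, then $\psi_t\ge\frac32-o(1)$. In that case,
$$\psi_{t+1}\le\tfrac43\psi_t-\tfrac32+o(1)\le\psi_t-0.4.$$
This cannot happen eight times in succession.

It remains to bound the exceptional set. For each $(\sigma,\sigma')$, the map of one round is $C^1$-close to an invertible linear map with determinant $3/4$. Hence it is injective near the origin and multiplies area by at least $0.7$. The condition $F'=0$ defines a smooth curve, and its preimages under finite compositions of these maps form a null set.

Finally, fix an infinite sequence of signs, and consider the initial pairs that generate it. After $t$ rounds they lie in the triangle $|F|\le3g\le3(0.8)^t\bar g$, whose area is $O(0.64^t)$. Their measure is therefore $O((0.64/0.7)^t)$ for every $t$, and so it is zero. There are only countably many eventually periodic sequences. ∎

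### E. Entering the Recursion

The admissible configurations satisfy several equations. We next show that they are reached from an open set.

*Proposition 3:* There is a nonempty open set $\mathcal X\subset\mathbb R^{r\times n_0}$ containing a point $\bar X$ whose active columns have no zero entry, such that the following holds. Let $X\in\mathcal X$, and let the perturbation of $Y^0$ and the extra terms be sufficiently small. In the first $P$-step, the extra terms need not be linear.

Then two iterations of AM from $X$ lead to an admissible $\mathcal S(-,g,F)$, and all costs in these iterations are $\kappa$-sharp. For fixed $\theta$, the pair $(g,F)$ is a smooth function of the active columns of $X$, with derivative of rank two.

*Proof:* With the base environment, take the columns of the configuration with
$$\rho_{+,+}=\rho_{0,-}=\tau,\qquad\rho_{-,-}=\zeta,\qquad F=F_0=\tau/2,$$
and all other residuals zero, where $0<\zeta\ll\tau\ll\bar g$. Up to errors $O(\zeta+\tau^2)$, Proposition 1 gives the following four steps.

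1) The pendulum goes to wall $+$. The gate and the relays leave $\rho_{0,+}=\tau$, $\rho_{+,-}=\frac34\tau$, and $\nu_+=\frac98\tau$. The residuals $\rho_{-,+}$ and $\nu_-$ are positive and of order $\zeta$.
2) The columns leave only $\rho_{+,+}=\tau$ and $\rho_{0,-}=\frac34\tau$ nonzero. The slope becomes $F_0-\tau=-\tau/2$.
3) The pendulum goes to wall $-$, while the gate and $p_-$ stay. The relay $p_+$ makes $\rho_{+,+}=0$, $\rho_{+,-}=\frac34\tau$, and $\nu_+=\frac98\tau$.
4) The columns leave only $g=\rho_{-,-}=\frac32\tau$ nonzero. The slope becomes $F_0-\frac{13}4\tau=-\frac{11}4\tau$.

The final ratio $|F|/g$ is close to $11/6$, so the configuration is admissible.

In the first two steps, every proviso of Proposition 1 holds strictly. In the last two, each holds either strictly or because a preceding step made the residual exactly zero. The slope stays at least $\tau/4$ in magnitude. Consequently, the same linear systems are solved, with uniformly sharp costs, after any sufficiently small perturbation. This includes perturbations that take the initial columns off their tracks.

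The outcome is therefore smooth in the initial columns. Varying $\tau$ and $F_0$ independently shows that its derivative has rank two, since $(\tau,F_0)\mapsto(\frac32\tau,F_0-\frac{13}4\tau)$ is invertible. We take $\mathcal X$ to be a small neighborhood of these columns and choose $\bar X$ generically in it. ∎

## IV. Proof of Nonconvergence

To prove Theorem 1, we establish three facts.

1) After a border is added to $Y^0$, one iteration from a Gaussian start reaches $\mathcal X$ with probability at least $1-\varepsilon$.
2) Along the resulting trajectory, $l_1$-ARG$_D$ makes the same updates as AM.
3) The null set of Proposition 2 is avoided for almost every data matrix.

### A. Random Initialization

We add $5r$ *loader* rows, indexed by $(l,a)$, and $N$ *seed* columns. The seeds will dominate the first $P$-step, and the loaders will dominate the first $X$-step. After that, both will be negligible. The new entries are as follows.

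- Loader $(l,a)$ has entry $c\bar X_{aj}-Ms$ in column $j$ of $Y^0$. Here $s=S_{ll'}$ if $j$ belongs to pin $l'$ of the master frame, and $s=\pi_l$ otherwise.
- Loader $(l,a)$ has entry $\delta\omega_{aj}$ in seed column $j$.
- A row of $Y^0$ has entry $-\delta's$ in every seed column. Here $s=\pi_l$ for a row in pin $l$ of the master frame, and $s=1$ otherwise.

We fix, in this order, a small $c>0$, a large $N$, the array $\omega$, a small $\delta>0$, a much smaller $\delta'>0$, and a small bounded neighborhood $\mathcal Y$ of the bordered matrix.

*Proposition 4:* These choices can be made so that there is a compact set $\mathcal K$ of initial points, of probability at least $1-\varepsilon$, on which AM has the following properties for every $Y\in\mathcal Y$.

1) All costs in the first iteration are $\kappa$-sharp. In a suitable representation, the first $n_0$ columns of $X_1$ lie in $\mathcal X$.
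2) The costs of the loaders and seeds remain $\kappa$-sharp, and these vectors do not move after the second iteration. They contribute extra terms of the kind allowed in Section III.
3) For fixed $X_0$, the active columns of $X_1$ are an invertible linear function of $4r$ entries of $Y$. These entries do not affect $\theta$.

*Proof:* *First $P$-step.* Almost surely, any $r$ columns of $X_0$ are independent. Also, for every unit vector $e$ orthogonal to $r-1$ of them, every signed sum $\sum_j\pm e\cdot x_j$ over the other columns is nonzero. Let $\kappa(X_0)>0$ be the least magnitude of these finitely many sums.

Consider the directional derivative of any row cost at a minimizer. It is linear on each cone cut out by the hyperplanes $x_j^\perp$. These cones are generated by the vectors $e$, where the derivative is a nonnegative signed sum. Thus every row cost is $\kappa(X_0)$-sharp, whatever the data. In particular, its minimizer is a Lipschitz function of the data.

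Let $z_1,\dots,z_N$ be the seed columns of $X_0$, and let $\Lambda$ be the total length of its other $n_0$ columns. For the moment, take the $\omega_{aj}$ to be independent standard Gaussians. Pollard's expansion for least absolute deviations [11] states that, as $N\to\infty$,
$$\sum_j\big(|\omega_{aj}-N^{-1/2}h\cdot z_j|-|\omega_{aj}|\big)=\varphi_0\|h\|^2-W_a\cdot h+o_P(1)\tag{11}$$
uniformly for $h$ in compact sets. Here $\varphi_0$ is the standard Gaussian density at zero, and $W_a=N^{-1/2}\sum_j\operatorname{sgn}(\omega_{aj})z_j$.

For a loader $p=\delta N^{-1/2}h$, divide its cost by $\delta$. The $n_0$ other columns then add to (11) a convex function of $h$ with Lipschitz constant at most $\Lambda N^{-1/2}$, regardless of their entries. By convexity, loader $(l,a)$ therefore equals
$$\delta N^{-1/2}\big(Q_a+o_P(1)\big),\qquad Q_a=W_a/(2\varphi_0),\tag{12}$$
uniformly in $\delta$ and in those entries. The matrix $Q$ with rows $Q_a$ has independent Gaussian entries in the limit, so $Q^{-1}$ is bounded in probability.

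With probability tending to one, we also have $\Lambda\le N/4$ and $\sum_j|p\cdot z_j|\ge N\|p\|/2$ for all $p$. Comparing the cost of any other row with its value at zero then shows that this row has length at most $8\delta'$.

Choose $N$ so that these estimates hold, to the accuracy needed below, with probability greater than $1-\varepsilon/2$. By Fubini's theorem, we can fix $\omega$ so that this remains true for the probability over $X_0$. Choose a compact subset $\mathcal K$ of this event, of probability at least $1-\varepsilon$, on which $\kappa(X_0)$ is bounded below. The estimates persist on a small $\mathcal Y$.

We now change representation by $H=\delta Q/(c\sqrt N)$. The loaders become $c(e_a+o(1))$. The other rows have total length $o(1)c$ when $\delta'$ is small enough.

*First $X$-step.* In a column $j$ of $Y^0$, exactly one value of $l$ has $s=0$, and the other four signs sum to zero. Near $\bar x_j$, the cost of this column is thus a small perturbation of $c\|x-\bar x_j\|_1$ plus a constant. It is sharp at the point where the $r$ loader residuals with $s=0$ vanish. This point is as close to $\bar x_j$ as we wish.

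For a seed column, let $s_{la}\in[-1,1]$ be the multipliers of the loader residuals in a zero subgradient at a minimizer. Then $\sum_ls_{la}=o(1)$ for each $a$. A sum of five signs is odd, so $\sum_l(1-|s_{la}|)\ge1-o(1)$. Only vanishing residuals can have $|s_{la}|<1$. Writing $p_{la}$ for the loaders, a displacement $h$ therefore increases the cost by at least
$$\sum_{l,a}(1-|s_{la}|)\,|p_{la}\cdot h|\ge c\|h\|/2.$$
Comparison with the cost at zero shows that the total length of the seeds tends to zero with $\delta$ and $\delta'$. This proves 1).

*Later steps.* A loader has the same signs against the master frame as a row of that frame. By (5), the master frame gives it a margin close to $2L$, which dominates all other columns. It moves to a point near $ce_a$ determined by its pin, and it stays there.

Similarly, the master frame dominates the cost of each seed. Since $\pi\cdot\mu=0$, the seed moves to the point where its residuals with pin 1 vanish, and it stays there. For small $\mathcal Y$, this point is so near zero that the residuals of the gate and the pendulum in the seed columns are always positive. The seeds thus give both rows the same small linear term. All other extra terms are small because $c$, $\delta$, and $\delta'$ are small. This proves 2).

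Finally, consider the entries of the loaders with $l=1$ in the four active columns. They are close to $c\bar X_{aj}\ne0$, whereas the corresponding fitted values in the first $P$-step are $O(\delta)$. Changing these entries within $\mathcal Y$ changes the loader costs only by constants near their minimizers. Hence it changes neither $P_1$ nor $\theta$. The active columns of $X_1$ solve nonsingular linear systems with these entries as right-hand sides, which proves 3). ∎

### B. Agreement of the Two Methods

The next result uses the familiar fact that a proximal step can reach a sharp minimum exactly [12].

*Proposition 5:* There is $\eta_0$ such that, if all $\eta\ge\eta_0$, then $l_1$-ARG$_D$ and AM make the same updates for $Y\in\mathcal Y$ and $X_0\in\mathcal K$, as long as $F'\ne0$ in every round.

*Proof:* We treat a $P$-step, since the $X$-step is symmetric. Problem (1) separates by rows. Comparison with the current row $p$ shows that its proximal point $\hat p$ satisfies $\|X^T(\hat p-p)\|^2\le2\eta\|Y\|_1$. The gradient of the quadratic term at $\hat p$ therefore has length at most
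$$\|X\|_2\sqrt{2\|Y\|_1/\eta}.\tag{13}$$
In the representations used above, the fixed factor is uniformly bounded. We can thus make (13) less than $\min(\kappa,1)$ in all steps.

A row with a $\kappa$-sharp cost then has its minimizer as its proximal point. The same is true of a row that is already at its minimizer. In every step except step 3 of Table II, each vector is of one of these two kinds. In that case $\hat P$ is the unique block minimizer, and the line-search returns it.

In step 3, only one row is not at its minimizer, namely the gate or the pendulum. Minimize its objective in (1) over its track. Since $F'\ne0$, the solution differs from the current point and lies between that point and the minimizer of the cost. The bound (13) applies to this solution too. The guides therefore make it a local, and hence global, minimizer of that objective in $\mathbb R^r$.

Thus the search line moves this one row along its track and leaves all other rows fixed. The line contains the unique block minimizer, which the exact line-search finds. ∎

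### C. Completion of the Proof

*Proof of Theorem 1:* Fix $X_0\in\mathcal K$. By Propositions 3 and 4, AM is in an admissible configuration after three iterations.

Fix all entries of $Y$ except the $4r$ entries in Proposition 4. Then $\theta$ is fixed, and the map from these entries to $(g,F)$ is smooth of rank two. The preimage of the null set in Proposition 2 is therefore null. By Fubini's theorem, the conclusion of Proposition 2 holds for almost every $(Y,X_0)\in\mathcal Y\times\mathcal K$. Hence, for almost every $Y\in\mathcal Y$, it holds with probability at least $1-\varepsilon$.

During round $t$, the coordinates $(\rho,\nu,F)$ are $O((4/5)^t)$. All vectors other than $w$ thus converge at this rate. The pendulum is at wall $\sigma_t$ when $k=2t+3$ and $k=2t+4$, and it visits both walls infinitely often. This gives assertion 2) and exactly two limiting pairs, $(P^+,X^\infty)$ and $(P^-,X^\infty)$.

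At either limit, $\rho=0$, $\nu=0$, and $F=0$. The cost of the pendulum is constant between the walls, and both breakpoints of the gate coincide. These facts, together with Propositions 1 and 4 and (5), show that every vector minimizes its cost. Both limits are therefore subspace-wise local minima.

The matrices $P^+$ and $P^-$ differ only in the pendulum row, and they share an invertible $r\times r$ submatrix formed by the rows of any pin. If their column spaces were equal, then $P^+=P^-H$ for some $H$. The shared submatrix would force $H=I$, a contradiction. Since $X^\infty$ has rank $r$, the products $G^\pm=P^\pm X^\infty$ also have different column spaces.

Proposition 5 transfers these conclusions to $l_1$-ARG$_D$ when $\eta\ge\eta_0$. Multiplying $Y$ and all $\eta$ by the same positive number only rescales the products $G_k$. Replacing $\mathcal Y$ by $(\eta_{\min}/\eta_0)\mathcal Y$ completes the proof. ∎

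## V. Conclusion

In this paper, we have shown that the iterates of $l_1$-ARG$_D$ with exact subproblem solutions, and those of exact alternating $l_1$ regression, can oscillate forever at every rank $r\ge2$. The failure occurs for almost all matrices in an open set, with probability arbitrarily close to one over the Gaussian initial point. The guarantee on accumulation points in [1] therefore cannot be strengthened to convergence of the approximation or of its subspace, even for generic data.

The matrices are specially designed, their number of columns depends on $\varepsilon$, and the two limits differ in a single row. We make no claim about how often the phenomenon occurs in applications. The rank-one case and the effect of stopping the inner iteration early remain open.
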